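# Online algorithms for the covering-type k-violation linear program and other covering problems with outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covering problems in which constraints arrive one at a time, purchases are irrevocable, and at most $k$ of the constraints seen so far may be violated at any moment. For the covering-type $k$-violation linear program with at most $f\ge2$ nonzeros per row, we give a deterministic polynomial-time $O(\log f)$-competitive algorithm. The ratio does not depend on $k$, and it is optimal up to a constant factor for every $k$.

The result follows from a reduction that applies to every covering problem with a monotone subadditive cost. Suppose that a deterministic online prize-collecting algorithm loses a factor $\alpha$ on cost and a constant factor on penalties, and that the offline problem with violations has a $\gamma$-approximation algorithm. Then the online $k$-violation problem has an $O(\alpha+\gamma)$-competitive algorithm that never exceeds $k$ violations. For metric facility location and Steiner tree, this gives competitive ratios of the same order as the optimal ratios without outliers.

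## 1 Introduction

A few expensive constraints can dominate the cost of a covering problem, so many models let the solver give up a fixed number of them [5, 10, 20]. The basic continuous example is the covering-type $k$-violation linear program (CKVLP):

$$\begin{array}{ll}\min & \sum_{j\in N}c_jx_j\\ \text{s.t.} & \sum_{j\in N}a_{ij}x_j\ge b_i\quad\text{for all but at most }k\text{ indices }i\in M,\\ & x_j\ge0\quad\forall j\in N.\end{array}\tag{1}$$

Here $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, and all data are nonnegative. Let $f\ge 2$ and $\Delta\ge2$ bound the number of nonzeros in a row and in a column.

Qiu et al. [20] proved that CKVLP is strongly NP-hard. Dinitz and Gupta [7] obtained the approximation ratios $O(f\log f)$ and $O(\log\Delta\log f)$. Takazawa, Mizuno and Kitahara [21] obtained the ratio $k+1$ and showed that the natural LP relaxation cannot give a better one. They pointed out that large $k$ therefore calls for another approach. Xie and Ahmed [24] obtain a constant ratio by exceeding the permitted number of violations by a constant factor.

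The question behind these results is how much an algorithm must lose because it does not know which constraints to give up. We study this question when the algorithm does not know the future constraints either. Constraints arrive in an adversarial order, and variables can only increase. After each arrival, the current solution must satisfy all but at most $k$ of the constraints seen so far. A constraint that is violated now may be satisfied later. An algorithm is *$\rho$-competitive* if its cost is always at most $\rho$ times the offline optimum for the constraints seen so far, with the same $k$. For $k=0$ this is the usual online covering model.

In this paper, we show that for the following problems the violations cost only a constant factor. All the algorithms run in polynomial time, and all but the last are deterministic.

| Problem | Our ratio, for every $k$ | Known for $k=0$ |
|---|---|---|
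| CKVLP | $O(\log f)$ | $\Theta(\log f)$ [4, 14] |
| Metric facility location with $m$ clients | $O(\log m/\log\log m)$ | $\Theta(\log m/\log\log m)$ [9] |
| Steiner tree in a known graph with $n$ vertices | $O(\log n)$ | $\Theta(\log n)$ [15] |
| Set cover with frequency $f$, including vertex cover | $O(f)$ | $f$ [18] |
| The same, with a ground set of known size $\nu$ (randomized, oblivious adversary) | $O(\log f\log\nu)$ | $O(\log f\log\nu)$ [4] |

The online ratio for CKVLP is asymptotically smaller than both offline ratios of [7]. It is also smaller than the offline ratio $k+1$ of [21] once $k$ exceeds a constant multiple of $\log f$.

Every row of the table comes from Theorem 1, a black-box reduction to online prize-collecting. The idea is as follows. Whenever $k+1$ constraints are pending, we compute an offline solution for them but do not buy it. We only offer the constraints that it satisfies to a prize-collecting algorithm. If that algorithm becomes expensive, one of the unbought solutions must satisfy many constraints that the optimum violates. We cannot tell which one, but we can make a purchase that does at least as well, and the advantage over the optimum is permanent. After a few repetitions, the advantage is large enough to absorb all future rejections.

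The closest earlier reduction is the offline one of Könemann, Parekh and Segev [17], which derives partial covering algorithms from Lagrangian-multiplier-preserving prize-collecting algorithms. We do not need that property. Online and offline subroutines have also been combined to exploit predictions [3]. Earlier online models with outliers differ from ours. In [1], requests are selected irrevocably and the algorithms assume stochastic input. In [13], the solution may be revised and extra outliers are allowed. We know of no earlier competitive analysis for $k\ge1$ in the present model.

## 2 An $O(\alpha+\gamma)$-competitive algorithm

In this section, we present the general reduction. A *covering problem* has a set of nonnegative vectors, called solutions, that contains $\mathbf 0$ and is closed under the coordinatewise maximum $\vee$. The cost $c$ is nondecreasing and satisfies

$$c(\mathbf 0)=0,\qquad c(\boldsymbol x\vee\boldsymbol y)\le c(\boldsymbol x)+c(\boldsymbol y).$$

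A *constraint* is a nonempty upward-closed set of solutions. Repeated constraints are counted separately. To *buy* $\boldsymbol y$ is to replace the current solution $\boldsymbol x$ by $\boldsymbol x\vee\boldsymbol y$. We use two deterministic subroutines, with parameters $\alpha,\beta,\gamma\ge1$.

The first is an *online prize-collecting algorithm* $\mathcal P$. It receives *offers*, each consisting of a constraint and a penalty $\pi>0$, and it maintains its own nondecreasing solution. It either accepts an offer, in which case its solution must satisfy the constraint, or rejects it and pays $\pi$ irrevocably. A constraint may be offered many times. The *total* of $\mathcal P$ is the cost of its solution plus the penalties paid. We call $\mathcal P$ *$(\alpha,\beta)$-competitive* if, for every sequence of offers and every solution $\boldsymbol x^*$,

$$\text{total}\ \le\ \alpha\,c(\boldsymbol x^*)+\beta\sum_{\text{offers violated by }\boldsymbol x^*}\pi.\tag{2}$$

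An $\alpha$-competitive prize-collecting algorithm in the usual sense is $(\alpha,\alpha)$-competitive.

The second is a $\gamma$-approximation algorithm $\mathcal A$ for the offline problem with any given number of permitted violations. We call it only on instances with at most $k+1$ constraints.

For a set $U$ of constraints, let $U(\boldsymbol y)$ be the members satisfied by $\boldsymbol y$. Fix a budget $\Lambda>0$ and define $\mathrm{Cover}(U)$ as follows. Run $\mathcal A$ on $U$ with $0,1,\dots,|U|-1$ permitted violations. Among $\mathbf 0$ and the outputs of cost at most $\Lambda$, return a solution that satisfies the most members of $U$. Then

$$|U(\mathrm{Cover}(U))|\ge|U(\boldsymbol x^*)|\quad\text{whenever }\gamma\,c(\boldsymbol x^*)\le\Lambda.\tag{3}$$

The following algorithm works with a fixed $\Lambda$ and may fail if $\Lambda$ is too small. It keeps a set $U$ of pending constraints and has

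$$R=\lceil5\beta\ln(2\beta)\rceil$$

phases, followed by a final step.

**Algorithm 1**

**Step 0:** Set $U=\emptyset$ and $r=1$.

**Step 1:** Begin phase $r$. Start a fresh copy of $\mathcal P$, and set $Y=\emptyset$ and $\tau=0$.

**Step 2:** While $|U|\le k$, wait for the next constraint and add it to $U$.

**Step 3:** Increase $\tau$ by one. Compute $\boldsymbol y=\mathrm{Cover}(U)$ and add it to $Y$ without buying it. Set $H=U(\boldsymbol y)$. If $H=\emptyset$, fail.

**Step 4:** Offer the members of $H$ to $\mathcal P$ in rounds. A round offers each member once with penalty $\delta_\tau/|H|$, where

$$\delta_\tau=\frac{\Lambda}{2\beta\,\tau(\tau+1)}.$$

Stop right after the first offer that is accepted or that raises the total of $\mathcal P$ above $2\Lambda$. If the total is at most $2\Lambda$, buy the solution of $\mathcal P$, delete the accepted constraint from $U$, and go to Step 2. Otherwise go to Step 5.

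**Step 5:** For each $\boldsymbol y\in Y$, compute $\boldsymbol y'=\mathrm{Cover}(U\setminus U(\boldsymbol y))$. Among the solutions $\boldsymbol y\vee\boldsymbol y'$, buy one that satisfies the most members of $U$, and delete those members from $U$. If $r<R$, increase $r$ by one and go to Step 1.

**Step 6:** Set $s=k-|U|$ and start a fresh copy of $\mathcal P$. Offer each later constraint once, on arrival, with penalty $2\Lambda/(s+1)$. If the total is then at least $2\Lambda$, fail. Otherwise buy the solution of $\mathcal P$, and add the constraint to $U$ if it was rejected.

**Lemma 1.** *Until it fails, Algorithm 1 violates at most $k$ constraints after processing each arrival. Whether or not it fails, its cost is at most $(4R+2)\Lambda$.*

*Proof.* Every constraint that has arrived and is not in $U$ is satisfied. Step 3 starts with $|U|=k+1$. Then either Step 4 deletes a constraint, or Step 5 deletes at least $|H|\ge1$ constraints. In Step 6, a total below $2\Lambda$ allows at most $s$ rejections. Hence $|U|\le k$ after each arrival is processed.

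The solutions bought from one copy of $\mathcal P$ form a nondecreasing sequence, and the last of them costs at most $2\Lambda$. There are at most $R+1$ copies. Each of the at most $R$ executions of Step 5 costs at most $2\Lambda$. □

Fix an input sequence, and let $\boldsymbol x^*$ be an optimal solution for it, of cost $OPT$. Call the constraints violated by $\boldsymbol x^*$ *outliers*. At any moment, define

$$\phi=k-(\text{number of outliers that have arrived}),\qquad\psi=\text{number of outliers deleted from }U.$$

Both numbers are nonnegative, $\phi$ never increases, and $\psi$ never decreases. At most $\phi$ outliers are still to come. Before Step 6,

$$U\text{ contains exactly }k-\phi-\psi\text{ outliers}.\tag{4}$$

Put $\varepsilon=1/(4\beta)$.

**Lemma 2.** *Suppose that $\Lambda\ge\max\{\alpha,\gamma\}\,OPT$.*

*(a) Whenever Step 3 forms a set $H$, we have $|H|\ge1+\phi+\psi$.*

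*(b) Every phase that reaches Step 5 has formed a set $H$ containing at least $\varepsilon|H|$ outliers.*

*Proof.* In Step 3 we have $|U|=k+1$, so (4) gives $|U(\boldsymbol x^*)|=1+\phi+\psi$. Part (a) follows from (3).

For (b), the total of $\mathcal P$ exceeds $2\Lambda$ after the last offer of the phase. Since $\alpha\,OPT\le\Lambda$, inequality (2) shows that the penalties offered with outliers in this phase sum to more than $\Lambda/\beta$.

Discard the last round, complete or not, of each execution of Step 4. The discarded penalties sum to at most $\sum_\tau\delta_\tau\le\Lambda/(2\beta)$. So in the remaining rounds, the penalties offered with outliers sum to more than $\Lambda/(2\beta)$.

The remaining rounds are complete. All their offers were rejected, and all of them precede the last offer of the phase. Their penalties therefore sum to at most $2\Lambda$. Hence in one of these rounds the outliers carry at least a fraction $1/(4\beta)$ of the penalty. All members of $H$ have the same penalty in a round, which proves (b). □

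**Lemma 3.** *If $\Lambda\ge\max\{\alpha,\gamma\}\,OPT$, then Algorithm 1 does not fail.*

*Proof.* By Lemma 2(a), it does not fail in Step 3. Suppose that it reaches Step 6. Let $s_r$ and $\phi_r$ be the values of $k-|U|$ and $\phi$ at the end of phase $r$. Put $e_r=s_r-\phi_r$ and $e_0=0$. By (4), $k-|U|\le\phi+\psi$. Since $\psi$ never decreases,

$$\psi\ge e_{r-1}\quad\text{throughout phase }r.\tag{5}$$

Consider phase $r$, and let $H$ be the set given by Lemma 2(b). Let $\boldsymbol y\in Y$ be the solution that defined it, and let $\phi',\psi'$ be the values of $\phi,\psi$ when it was formed. By Lemma 2, $H$ contains at least $\varepsilon(\phi'+\psi')$ outliers.

When Step 5 starts, $k-\phi_r$ outliers have arrived. The set $U\setminus U(\boldsymbol y)$ contains none of the $\psi'$ outliers deleted before $H$ was formed, and none of the outliers in $H$. These two groups are disjoint. So $U\setminus U(\boldsymbol y)$ contains at most

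$$k-\phi_r-\psi'-\varepsilon(\phi'+\psi')$$

outliers. By (3), $\boldsymbol y\vee\boldsymbol y'$ violates at most this many members of $U$. The solution bought in Step 5 does at least as well. Using (5) and $\phi'\ge\phi_R$, we obtain

$$e_r\ge\psi'+\varepsilon(\phi'+\psi')\ge(1+\varepsilon)e_{r-1}+\varepsilon\phi_R.$$

Equivalently, $e_r+\phi_R\ge(1+\varepsilon)(e_{r-1}+\phi_R)$. Since $\ln(1+\varepsilon)\ge1/(4\beta+1)\ge1/(5\beta)$, it follows that

$$s=e_R+\phi_R\ge(1+\varepsilon)^R\phi_R\ge2\beta\phi_R.$$

At most $\phi_R$ outliers are offered in Step 6. By (2), the total in that step never exceeds

$$\alpha\,OPT+\beta\phi_R\frac{2\Lambda}{s+1}\le\Lambda+\frac{s}{s+1}\Lambda<2\Lambda.$$

So the algorithm does not fail in Step 6. □

**Theorem 1.** *Suppose that a covering problem has a deterministic $(\alpha,\beta)$-competitive online prize-collecting algorithm. Suppose also that its offline instances with at most $k+1$ constraints, and any number of permitted violations, have a deterministic $\gamma$-approximation algorithm. Then its online $k$-violation problem has a deterministic algorithm with competitive ratio*

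$$(16R+8)\max\{\alpha,\gamma\}=O\big((\alpha+\gamma)\,\beta\log(2\beta)\big).$$

*In particular, the ratio is $O(\alpha+\gamma)$ when $\beta$ is a constant. The algorithm need not know $\alpha$ or $\gamma$.*

*Proof.* We find $\Lambda$ by doubling. At first, run $\mathcal A$ on each arriving constraint alone with no violation permitted, and buy the output if its cost is zero. This is feasible and free until $k+1$ outputs have had positive cost. Let $\Lambda_0$ be the least of these $k+1$ costs. Since $\boldsymbol x^*$ satisfies one of the corresponding constraints, $0<\Lambda_0\le\gamma\,OPT$.

Now run Algorithm 1 with $\Lambda=\Lambda_0$, feeding it the sequence from the beginning. Whenever it fails, keep everything bought, double $\Lambda$, and run it again from the beginning. By Lemma 3, the last value of $\Lambda$ is at most $2\max\{\alpha,\gamma\}OPT$. All the values used therefore sum to at most $4\max\{\alpha,\gamma\}OPT$. Lemma 1 gives feasibility and the stated ratio. □

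For $m$ constraints we have $\tau\le m$, and Step 4 has at most $1+4\beta\tau(\tau+1)$ rounds. Each run of Algorithm 1 thus makes a number of subroutine calls that is polynomial in $m$ and $\beta$. There are at most $2+\log_2(\max\{\alpha,\gamma\}OPT/\Lambda_0)$ runs, which is polynomial in the input length in all our applications.

## 3 An $O(\log f)$-competitive algorithm for CKVLP

In this section, we supply the two subroutines for CKVLP and show that the resulting ratio is tight. As in Section 2, each row is assumed to be satisfiable on its own. A row with $b_i=0$, or with a positive coefficient on a variable of cost zero, can be satisfied for free on arrival and ignored. After scaling, we may assume that $b_i=c_j=1$ for all $i$ and $j$.

All our prize-collecting algorithms keep account of *deposits* and are analyzed through the following observation.

**Lemma 4.** *Suppose that an algorithm deposits at most $\pi$ during an offer with penalty $\pi$, and rejects only after depositing exactly $\pi$. Suppose that its solution costs at most $\kappa$ times the sum of all deposits. Suppose also that, for every solution $\boldsymbol x^*$, the deposits made during offers satisfied by $\boldsymbol x^*$ sum to at most $\rho\,c(\boldsymbol x^*)$. Then the algorithm is $((\kappa+1)\rho,\ \kappa+1)$-competitive.*

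*Proof.* The total is at most $\kappa+1$ times the sum of all deposits. That sum is at most $\rho\,c(\boldsymbol x^*)$ plus the penalties of the offers violated by $\boldsymbol x^*$. □

The next algorithm uses the update rule of Gupta and Nagarajan [14], stopped when the penalty is used up. We analyze it with a logarithmic potential of the kind used in [2]. It keeps a vector $\boldsymbol y$, initially $\mathbf 0$, and its solution is $2\boldsymbol y$.

**Algorithm 2** (for an offer $\boldsymbol a^\top\boldsymbol x\ge1$ with penalty $\pi$)

**Step 1:** Set $S=\{j\mid a_j>0\}$, and let the deposit be $D=0$.

**Step 2:** While $\boldsymbol a^\top\boldsymbol y<1/2$ and $D<\pi$, set $\theta=\min\{\pi-D,\ 1/\max_ja_j\}$, add $\theta$ to $D$, and update

$$y_j\leftarrow y_j+\theta\left(a_jy_j+\frac1{|S|}\right)\quad(j\in S).$$

**Step 3:** Accept if $\boldsymbol a^\top\boldsymbol y\ge1/2$, and reject otherwise.

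**Lemma 5.** *Algorithm 2 runs in polynomial time and is $(16\ln(2f+2),\,4)$-competitive.*

*Proof.* Let $j$ maximize $a_j$. Every update of an offer, except possibly the last, doubles $a_jy_j+1/|S|$. So an offer causes $O(\log f)$ updates. An update raises the cost of $2\boldsymbol y$ by at most $2\theta(1/2+1)=3\theta$, so we may take $\kappa=3$ in Lemma 4.

Fix $\boldsymbol x^*$ and define

$$\Phi=\sum_{j:\,x_j^*>0}x_j^*\ln\min\left\{1+\frac{fy_j}{x_j^*},\ 2f+2\right\}.$$

This potential starts at zero, never decreases, and is at most $\ln(2f+2)\,c(\boldsymbol x^*)$.

Consider an update during an offer satisfied by $\boldsymbol x^*$. Let $J=\{j\in S\mid y_j<x_j^*\}$ before the update. Then

$$\sum_{j\in J}a_jx_j^*\ge1-\boldsymbol a^\top\boldsymbol y>\frac12.$$

For $j\in J$, put $\mu_j=\min\{a_j,1/x_j^*\}$. The update raises $1+fy_j/x_j^*$ by at least

$$\theta\left(a_j\frac{fy_j}{x_j^*}+\frac1{x_j^*}\right)\ge\theta\mu_j\left(1+\frac{fy_j}{x_j^*}\right).$$

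We have $\theta\mu_j\le1$, and $1+fy_j/x_j^*<f+1$ before the update. Hence the minimum in the $j$th term of $\Phi$ grows by a factor of at least $1+\theta\mu_j$. So $\Phi$ increases by at least

$$\sum_{j\in J}x_j^*\ln(1+\theta\mu_j)\ge\frac\theta2\sum_{j\in J}\min\{a_jx_j^*,1\}\ge\frac\theta4.$$

Lemma 4 now applies with $\rho=4\ln(2f+2)$. □

The offline ratios in [7, 21] are too large for our purpose, so we include a subroutine with $\gamma=O(\log f)$. As in [7], we pass to a problem resembling set cover. Splitting the rows by their fractional coverage and finishing greedily follows work on partial set cover [6, 16].

Let $p=m-k\ge1$ be the number of rows to be satisfied, and let $B$ be a guess of the optimal value. An *item* is a pair $e=(j,t)$ with $j\in N$ and $t\in\{2^{-\ell}B\mid 0\le\ell\le\lceil\log_2n\rceil\}$. Write $t_e=t$ and

$$g_{ie}=\begin{cases}\min\{1,a_{ij}t\}&\text{if }a_{ij}\ge\frac1{4B}\text{ and }a_{ij}t\ge\frac1{4f},\\0&\text{otherwise.}\end{cases}$$

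**Algorithm 3**

**Step 1:** Find $\boldsymbol\lambda\ge\mathbf 0$ and $\boldsymbol u\in[0,1]^M$ such that

$$\sum_et_e\lambda_e\le6B,\qquad u_i\le\sum_eg_{ie}\lambda_e\quad(i\in M),\qquad\sum_{i\in M}u_i\ge p.\tag{6}$$

If there are none, discard the guess $B$.

**Step 2:** Set $x_j=2\sum_tt\lambda_{(j,t)}$ for $j\in N$. Set $V=\{i\mid u_i<1/2\}$ and $q=p-|M\setminus V|$.

**Step 3:** While fewer than $q$ rows have been removed from $V$, do the following. Let $n_e(\sigma)=|\{i\in V\mid g_{ie}\ge\sigma\}|$. Choose an item $e=(j,t)$ and a positive value $\sigma\in\{g_{ie}\mid i\in V\}$ that maximize $\sigma n_e(\sigma)/t$. Add $t/\sigma$ to $x_j$, and remove from $V$ the rows with $g_{ie}\ge\sigma$.

**Lemma 6.** *Offline CKVLP has a deterministic polynomial-time $O(\log f)$-approximation algorithm.*

*Proof.* We first show that (6) is feasible if $B\ge OPT$. Let $\boldsymbol x^*$ be optimal, and let $(j,t_j)$ be the item with the least $t_j\ge x_j^*$. Then $t_j\le2x_j^*+B/n$, so $\sum_jt_j\le3B$. Consider a row $i$ satisfied by $\boldsymbol x^*$. The terms $a_{ij}x_j^*$ with $a_{ij}<1/(4B)$ sum to at most $1/4$, and so do the terms smaller than $1/(4f)$. Hence $\sum_jg_{i,(j,t_j)}\ge1/2$. We obtain a solution of (6) by taking $\lambda_e=2$ on these items, $u_i=1$ on the satisfied rows, and zero elsewhere.

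Now take any solution of (6). Step 2 costs at most $12B$ and satisfies every row outside $V$. Step 3 satisfies every row that it removes, so the output is feasible.

Initially $\sum_{i\in V}u_i\ge q$, and each removed row has $u_i<1/2$. Therefore $\sum_{i\in V}u_i\ge q/2$ at the start of every iteration. By (6), some item $e$ then has

$$\sum_{i\in V}g_{ie}\ge\frac{q\,t_e}{12B}.$$

For this item let $K=\max_{\sigma>0}\sigma n_e(\sigma)$, which is attained at one of the values $g_{ie}$. The positive values $g_{ie}$ lie in $[1/(4f),1]$, so

$$\sum_{i\in V}g_{ie}=\int_0^1n_e(\sigma)\,d\sigma\le\int_0^1\frac{K\,d\sigma}{\max\{\sigma,1/(4f)\}}=K(1+\ln4f).$$

Thus each iteration pays at most $12B(1+\ln4f)/q$ per removed row. The iterations before the last remove fewer than $q$ rows in total. The last one costs $t/\sigma=\max\{t,1/a_{ij}\}\le4B$, where $i$ is a row with $g_{ie}=\sigma$. The output therefore costs at most $(28+12\ln4f)B$.

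Finally, let $d$ be the $p$th smallest of the numbers $1/\max_ja_{ij}$. As observed in [21], $d\le OPT\le pd$. We try $B=2^\ell d$ for $0\le\ell\le\lceil\log_2p\rceil$ and return the cheapest output. One of these guesses lies in $[OPT,2\,OPT]$. □

**Theorem 2.** *Online CKVLP with at most $f\ge2$ nonzeros per row has a deterministic polynomial-time $O(\log f)$-competitive algorithm, where the hidden constant is absolute. For every $k$, no deterministic or randomized online algorithm has a ratio below $1+\frac12+\dots+\frac1f$.*

*Proof.* The upper bound follows from Theorem 1 and Lemmas 5 and 6.

For the lower bound, we repeat the rows of the standard instance for $k=0$. Take $f$ variables of cost one and let $S=\{1,\dots,f\}$. While $S\ne\emptyset$, present $k+1$ copies of $\sum_{j\in S}x_j\ge1$, and then delete a uniformly random index from $S$. Setting the last deleted variable to one satisfies all rows, so $OPT=1$.

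An online algorithm must satisfy each row once its $k+1$ copies have arrived. The variable deleted next therefore has expected value at least $1/|S|$. Summing over the deletions gives the bound. □

## 4 Algorithms for other covering problems

In this section, we apply Theorem 1 to discrete problems. In each case we adapt a known online method so that $\beta$ is a constant.

In metric facility location, the facilities and their opening costs $c_j$ are known, and clients arrive online. Assigning client $i$ to facility $j$ costs the distance $d(i,j)$. The constraint of a client is that it is assigned to an open facility.

**Theorem 3.** *Online metric facility location with $m$ clients, at most $k$ of them unassigned at any time, has a deterministic polynomial-time $O(\log m/\log\log m)$-competitive algorithm.*

*Proof.* The offline problem has a 3-approximation algorithm [5]. For the prize-collecting problem, we modify the primal-dual algorithm of Fotakis [8] by stretching distances in the bids. Suppose first that an upper bound $m$ on the number of clients is known, and put $\mu=2+\lceil\sqrt{\log_2m}\,\rceil$.

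Let $F$ be the set of open facilities, with $d(h,\emptyset)=\infty$. Let $\theta_h$ be the sum of the deposits made during all offers of client $h$. Client $h$ *bids*

$$\max\big\{0,\ \min\{\theta_h,\mu d(h,F)\}-\mu d(h,j)\big\}$$

on facility $j$. A closed facility $j$ is opened as soon as its bids sum to $c_j$, with ties handled one at a time. Opening a facility never raises a bid, so the bids on each $j$ always sum to at most $c_j$.

During an offer of client $i$, raise $\theta_i$ continuously until $\theta_i\ge d(i,F)$ or the penalty is used up. In the first case accept, and assign $i$ to a nearest open facility if it is still unassigned. Otherwise reject.

The assignments cost at most $\sum_h\theta_h$. The quantity $\sum_h\min\{\theta_h,\mu d(h,F)\}$ grows no faster than the deposits and drops by $c_j$ when $j$ opens. So the facilities also cost at most $\sum_h\theta_h$, and $\kappa=2$.

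Now consider the clients that a solution $\boldsymbol x^*$ assigns to one open facility $j$. Write $d_h=d(h,j)$, and let $\theta_h$ denote final values. Call $h$ *near* if $\theta_h>8\mu d_h$. The other clients deposit at most $8\mu\sum_hd_h$.

For $t>0$, let $C_t$ be the set of near clients with $t<\theta_h\le\mu t$. They all have $d_h<t/8$. If $C_t\neq\emptyset$, let $i$ be the member whose deposit is the last to reach its final value, and let $F$ be the open set just before that instant. Then $d(i,F)\ge\theta_i>t$. So every $h\in C_t$ has $d(h,F)\ge3t/4$, and its bid on $j$ at that instant is at least

$$\frac34\theta_h-\frac18\theta_h\ge\frac12\theta_h.$$

Hence $\sum_{h\in C_t}\theta_h\le2c_j$ for every $t$. In particular, every near client has $\theta_h\le2c_j$. Those with $\theta_h\le2c_j/m$ deposit at most $2c_j$ together, and the rest lie in $\lceil\log_\mu m\rceil$ sets $C_t$. Summing over $j$, Lemma 4 applies with

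$$\rho=O(\mu+\log_\mu m)=O(\log m/\log\log m).$$

Theorem 1 gives the result when $m$ is known. Otherwise use the bounds $2^{2^\ell}$ for $\ell=1,2,\dots$, and restart the whole algorithm whenever the current bound is exceeded. The ratios $O(2^\ell/\ell)$ sum to $O(\log m/\log\log m)$. □

In the Steiner forest problem, a connected graph with $n$ vertices and positive edge lengths is known, and each constraint asks for two vertices to be connected. In the Steiner tree problem, one of the two is always a fixed root.

**Theorem 4.** *Online Steiner tree with $k$ violations has a deterministic polynomial-time $O(\log n)$-competitive algorithm. For Steiner forest, the same ratio is attained in time $2^k$ times a polynomial.*

*Proof.* For Steiner tree, Garg's algorithm for the cheapest tree spanning a given number of vertices [11] yields $\gamma=O(1)$. To connect $p$ requests to the root, attach $n$ leaves of length zero for each request and ask for a rooted tree with at least $pn+1$ vertices. For Steiner forest, we get $\gamma=2$ by running the algorithm of [12] on every subset of the at most $k+1$ pairs.

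Our prize-collecting algorithm follows the level-by-level approach of [19, 23]. Let $d$ be the graph distance, $F$ the set of edges bought, and $d_F$ the distance when the edges of $F$ have length zero. For each integer $\ell$, we keep level-$\ell$ deposits on the vertices and a set $Z_\ell$ of centers, initially empty. A vertex is *$\ell$-full* if the level-$\ell$ deposits within $d$-distance $2^\ell/8$ of it sum to at least $3\cdot2^\ell$.

On an offer of a pair $(u,v)$, repeat the following. If $d_F(u,v)=0$, accept. Otherwise put $\ell=\lfloor\log_2d_F(u,v)\rfloor$.

- If an endpoint is not $\ell$-full, deposit on it at level $\ell$ until it is. Stop and reject if the penalty is used up.
- If both endpoints are $\ell$-full, add each in turn to $Z_\ell$ unless $Z_\ell$ already has a point within $d$-distance $2^\ell/4$ of it. Take $u',v'\in Z_\ell$ within that distance of $u,v$, and buy a $d_F$-shortest path from $u'$ to $v'$.

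Before such a purchase, $2^\ell/2\le d_F(u',v')<3\cdot2^\ell$. After it, $d_F(u,v)\le2^\ell/2$, so the level drops. Each level-$\ell$ purchase joins two members of $Z_\ell$ that were not connected, so there are at most $|Z_\ell|$ such purchases. The members of $Z_\ell$ are $\ell$-full, and their balls of radius $2^\ell/8$ are disjoint. Hence $\kappa=1$.

Fix a solution $F^*$. Let $W$ be the set of vertices that receive a level-$\ell$ deposit during an offer satisfied by $F^*$. Choose a maximal set $Q\subseteq W$ with pairwise distances above $2^\ell/16$. The balls of radius $2^\ell/16$ around $Q$ cover $W$. Each holds at most $3\cdot2^\ell$ at level $\ell$, because all its vertices are $\ell$-full once it holds that amount.

In $F^*$, each vertex of $Q$ is connected to a vertex at distance at least $2^\ell$. Viewing edges as segments, $F^*$ thus has length at least $2^\ell/32$ in each of the disjoint balls of radius $2^\ell/32$ around $Q$. So the level-$\ell$ deposits of offers satisfied by $F^*$ sum to at most

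$$3\cdot2^\ell|Q|\le\min\{96\,c(F^*),\ 3n2^\ell\},$$

and there are none if $2^\ell>c(F^*)$. The sum over $\ell$ is $O(\log n)\,c(F^*)$. Lemma 4 and Theorem 1 complete the proof. □

The last application includes the partial covering 0–1 integer program of [22], which is (1) with binary variables.

**Theorem 5.** *The following online problems with $k$ violations have polynomial-time algorithms with the stated competitive ratios.*

*(a) Set cover in which each element lies in at most $f$ sets: $O(f)$, deterministically.*

*(b) The partial covering 0–1 integer program with at most $f$ nonzeros per row: $O(f+k)$, deterministically.*

*(c) Set cover as in (a), with a ground set of known size $\nu\ge2$: $O(\log f\log\nu)$ in expectation against an oblivious adversary.*

*Proof.* For (a) and (b), we use the greedy rule of [18]. While the offered constraint is violated and the penalty is not used up, deposit at equal rates on those of its variables that are still zero. Set $x_j=1$ when the deposits on $j$ reach $c_j$. Accept if the constraint is satisfied at the end. Clearly $\kappa=1$.

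If $\boldsymbol x^*$ satisfies the offered constraint, then one of the at most $f$ variables receiving deposits has $x_j^*=1$. Such variables receive at most $c(\boldsymbol x^*)$ in total, so $\rho=f$. The offline ratios are $f$ for (a) [10] and at most $\max\{f,k+1\}$ for (b) [22]. Theorem 1 gives both claims.

For (c), put $\eta=1+\ln\nu$. Offline, apply Lemma 6 and then cover the fractionally covered elements by the greedy set cover algorithm. This costs at most $\eta$ times the fractional solution, so $\gamma=O(\eta\log f)$.

Online, run Algorithm 2 with all penalties divided by $\eta$, and copy its decisions to accept or reject. Let $\boldsymbol x$ be its fractional solution, in the original units. With the *nominal cost* $\eta\,c(\boldsymbol x)$ and the original penalties, (2) holds with $\alpha=O(\eta\log f)$ and $\beta=4$.

We round $\boldsymbol x$ in the usual way. Draw independent exponential variables $E_j$ of mean one, and take set $j$ once $E_j\le x_j\ln\nu$. If an accepted element is still uncovered, take its cheapest set, which costs at most $c(\boldsymbol x)$. For a fixed sequence of offers, this happens to each element with probability at most $1/\nu$. So the expected true cost is at most the nominal cost.

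Run Algorithm 1 with totals computed from the nominal cost. Its offers and its set $U$ are then independent of the random choices. Lemmas 2 and 3 are unchanged, feasibility always holds, and the cost bound of Lemma 1 holds in expectation. The proof of Theorem 1 gives (c). □

## 5 Discussion

An online algorithm also solves the offline problem, so an offline term such as $\gamma$ cannot be avoided in a polynomial-time reduction. One might hope to replace the prize-collecting algorithm in Theorem 1 by an ordinary online algorithm. This is impossible in general, and the factor $k+1$ of [21] reappears.

**Theorem 6.** *For every $k$ and every $\delta>0$, there is a covering problem with a monotone subadditive cost that has a 1-competitive algorithm without violations, but for which every deterministic or randomized online algorithm with $k$ violations has ratio at least $k+1-\delta$, regardless of running time.*

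*Proof.* Take a complete $L$-ary tree of depth $k+1$. A solution is a set of non-root nodes, and its cost is the largest number of its nodes on one path from the root to a leaf. This cost is monotone and subadditive. A constraint asks for a given node to be in the solution. Without violations, taking exactly the requested nodes is optimal.

Let $v_0$ be the root. For $\ell=1,\dots,k+1$, request all children of $v_{\ell-1}$, and then choose one of them uniformly at random as $v_\ell$. Among the requested nodes other than $v_1,\dots,v_k$, no two lie on a common path from the root. Hence $OPT\le1$.

When $v_\ell$ is chosen, the algorithm already holds all but at most $k$ children of $v_{\ell-1}$. So it holds $v_\ell$ with probability at least $1-k/L$. The nodes $v_1,\dots,v_{k+1}$ lie on one path, so its expected cost is at least $(k+1)(1-k/L)$. Taking $L$ large proves the theorem. □

We have not tried to optimize constants. Theorem 1 also applies to any deterministic prize-collecting algorithm that is only known to be $\alpha$-competitive, but the ratio is then $O((\alpha+\gamma)\,\alpha\log(2\alpha))$. We do not know whether this dependence on $\beta$ is necessary, or whether the theorem extends to arbitrary randomized prize-collecting algorithms.
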